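\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{H\!\!}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\RR}{\operatorname{RR}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\risk}{\mathcal{E}}
\newcommand{\lik}{\mathsf{L}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{Optimal Calibration Error for Private Federated\\ Conformal Prediction Under Label Shift}
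\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated conformal prediction corrects label shift with importance weights. These weights come from label counts that must themselves be kept private, and we determine what this costs. Consider $K$ labels of comparable frequency and $M$ agents with one label each, $N$ of whom also hold a calibration score. Under $\eps$-local differential privacy, the optimal calibration error is of order
\[
 \frac{1}{\eps\sqrt N}+\min\Big\{\frac{K^{3/2}}{\eps^2\sqrt{MN}},\ \frac{\sqrt K}{\eps\sqrt M}\Big\}
\]
whenever $\eps^2N\ge1$ and $\eps^2M\gtrsim K^2\log K$. The lower bound holds for fully interactive protocols, approximate privacy and arbitrary prediction sets, and a new algorithm attains it up to a constant. For $M=N$, the unknown weights are free up to $(\eps^2N)^{1/3}$ labels and no further. In that range, methods that estimate the weights and then take a weighted quantile lose a factor $\sqrt K$. Beyond $(\eps^2N)^{1/2+o(1)}$ labels, no protocol is consistent.
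\end{abstract}

\section{Introduction}

\textbf{Federated learning} lets agents build a common model without pooling their records. When the server is not trusted, each agent randomizes what it sends. The label proportions usually vary between agents, so a quantity computed over the whole federation has to be adjusted before a given agent can use it.

\textbf{Conformal prediction} turns a non-conformity score into a prediction set by thresholding it at a quantile of the calibration scores. Under label shift, each score is weighted by the ratio between the target and the calibration frequency of its label \citep{tibshirani,podkopaev}. The \texttt{DP-FedCP} method of \citet{plassier23} makes this federated and private in two stages. The agents first release noisy label counts, from which the server forms weights. They then compute a weighted quantile by noisy gradient steps on a smoothed pinball loss.

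The coverage guarantee of that method contains a total variation term $\mathrm R$ that measures the error of the weights \citep[Theorem~2.4]{plassier23}. This term is bounded there only for noise-free counts. We ask how far the guarantee can be improved once the counts are private, whether by a better analysis, by better weights, or by a different protocol.

\paragraph{Setup.}
The label set is $[K]$ with $K\ge2$, and the score $V\colon\mathcal X\times[K]\to[0,1]$ is fixed. There are $M$ agents with one record each. Agents $i\le N$ hold a calibration point $(X_i,Y_i)$. The others hold only a label $Y_i$; they stand for the training labels counted by \texttt{DP-FedCP}. The records are independent, and
\[
 (X_i,Y_i)\sim P_{X\mid Y}\times p ,
\]
where the pooled label distribution $p$ is unknown. This is the case when each agent's own label distribution is drawn independently from a population with mean $p$. The test point follows $P^\star=P_{X\mid Y}\times p^\star$, and $p^\star$ is public. The ideal weights are therefore $p^\star_y/p_y$.

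Our \textbf{contributions} are the following.
\begin{itemize}
\item We prove a lower bound on the calibration error of every locally private protocol, and a second one for the two-stage design of \texttt{DP-FedCP}; see Section~\ref{sec:lower}. The main novelty is a second-order term of size $K^{3/2}/(\eps^2\sqrt{MN})$, which no amount of interaction removes.
\item We give a protocol that combines debiased weights with a label-wise centering of the pinball gradient; see Section~\ref{sec:algo}.
\item We show that it matches the lower bound with no logarithmic loss, and we locate the number of labels at which calibration becomes impossible; see Section~\ref{sec:theory}.
\end{itemize}

\paragraph{Related Works.}
The total variation bound for estimated weights is due to \citet{lei}. Without privacy, \citet{bhatta} show that it is pessimistic for discrete groups, and \citet{zeng} study the closely related problem of adjusting for a discrete covariate with many categories. \citet{plassier24} remove the subsampling step of \texttt{DP-FedCP}, and \citet{isaev} prove minimax bounds for calibration. Both analyses take the weights as known. Private conformal methods that do not correct for label shift are given by \citet{angelopoulos}, \citet{humbert} and, in the local model, \citet{penso}.

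Under local privacy, the rate $1/(\eps\sqrt N)$ for a mean is classical \citep{djw}, also under full interaction \citep{duchirogers}. Learning $p$ in total variation from $M$ agents costs $K/(\eps\sqrt M)$ \citep{djw,acharya}. \citet{kormos} study doubly robust estimation under a fixed privacy mechanism.

The closest results concern nonlinear functionals. \citet{brs} show that interaction helps to estimate the integrated square of a smooth density. Expressed through the number $K$ of resolved cells, their interactive rate is $K/(\eps^2N)$, because smoothness keeps the fine-scale signal below the noise. \citet{bi} study power sums of discrete distributions and observe a transition at $K\approx\eps\sqrt N$. \citet{issartel} develops general lower bounds and applies them to entropy and power sums, for non-interactive and sequentially interactive protocols. We are not aware of an earlier lower bound of order $K^{3/2}/(\eps^2N)$ for interactive protocols, nor of a minimax analysis of private calibration under label shift. The tools that we borrow are credited where they are used.

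\paragraph{Notation.}
We fix $\alpha\in(0,1)$ and $B\ge2$, and let $\eps\in(0,1]$ and $M\ge N\ge1$. The constants $c,C>0$ and those hidden in $\lesssim,\asymp$ depend only on $\alpha$ and $B$. We set
\[
 \tau=\frac1{\eps\sqrt N},\qquad s_M=\frac K{\eps\sqrt M},\qquad s_N=\frac K{\eps\sqrt N}.
\]
Thus $s_M$ is the relative error of one private label count. We write $F_y$ for the distribution function of $V(X,Y)$ given $Y=y$, $F^\star=\sum_yp^\star_yF_y$, and $q^\star$ for the $(1-\alpha)$-quantile of $F^\star$. For $u\in\R^K$, let $\|u\|^2=K^{-1}\sum_yu_y^2$. Finally, $S_k$ is the elementary symmetric polynomial of degree $k$.

\section{Limits of Private Calibration under Label Shift}\label{sec:lower}

\paragraph{Instances and protocols.}
We use density bounds of the kind assumed in \citet[Theorem~4.3]{plassier23}. We also exclude rare labels, so that the ideal weights are bounded and the difficulty comes from privacy.

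\begin{assumption}\label{h:inst}
For all $y\in[K]$, we have $B^{-1}\le Kp_y\le B$ and $Kp_y^\star\le B$, and $F_y$ has a density $f_y$ on $[0,1]$ with $B^{-1}\le f_y\le B$.
\end{assumption}

A \emph{protocol} runs for an arbitrary but bounded number of rounds. In each round, an agent selected on the basis of past messages sends a new message. The message has a density, with respect to a fixed probability measure, that depends on the past messages and on the agent's record. An agent may speak many times, and public randomness counts as a message. The output is a function of the transcript $T$. The protocol may use $V,p^\star,\alpha$ and $B$.

\begin{assumption}\label{h:priv}
For any two datasets $z,z'$ that differ in one agent's record and any event $A$,
$\prob(T\in A\mid z)\le\rme^\eps\,\prob(T\in A\mid z')+\delta$.
\end{assumption}

\paragraph{Calibration error.}
Let $\CC_q(x)=\{y\colon V(x,y)\le q\}$. For a set-valued map $\CC$, define
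\[
 \err(\CC)=P^\star\big(Y\in\CC(X)\,\triangle\,\CC_{q^\star}(X)\big).
\]
For a threshold $\hat q$, this is the coverage error conditional on the transcript:
\[
 \err(\CC_{\hat q})=|F^\star(\hat q)-(1-\alpha)|.
\]
For general sets, including those with label-dependent thresholds, it is the probability of disagreeing with the oracle set. Coverage alone is not a meaningful criterion for such sets, since a suitable fixed fraction of the labels covers without using any data. The minimax error is
\[
 \risk=\inf_{\text{protocols satisfying H\ref{h:priv}}}\ \sup_{\text{instances satisfying H\ref{h:inst}}}\ \E\big[\err(\widehat\CC)\big].
\]

\paragraph{Approximate weights.}
We first consider the two-stage design. A protocol that uses only the labels returns weights $\hat w\in\R_+^K\setminus\{0\}$. Put
\[
 \hat p_y=\frac{\hat w_yp_y}{\sum_{y'}\hat w_{y'}p_{y'}},\qquad \mathrm R=\frac12\sum_y|\hat p_y-p^\star_y| ,
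\]
and let $q(\hat w)$ be the $(1-\alpha)$-quantile of $\sum_y\hat p_yF_y$. This is the threshold of an ideal second stage, with no sampling, smoothing or optimization error.

\begin{theorem}\label{thm:two}
For any such weights computed under H\ref{h:priv}, the suprema over H\ref{h:inst} satisfy
\[
 \sup\E[\mathrm R]\ge c\,(1\wedge s_M)-2M\delta,\qquad
 \sup\E\big[\err(\CC_{q(\hat w)})\big]\ge c\,\frac{1\wedge s_M}{\sqrt K}-2M\delta .
\]
\end{theorem}

The first inequality reflects the known cost of learning $p$. It shows that a guarantee that goes through $\mathrm R$ cannot beat $K/(\eps\sqrt M)$. The second shows that neither a sharper analysis nor better weights can bring this design below $\sqrt K/(\eps\sqrt M)$.

\paragraph{Arbitrary protocols.}
Our main result places no restriction on the design.

\begin{theorem}\label{thm:lower}
For all $K\ge2$, $M\ge N\ge1$ and $\eps\in(0,1]$,
\[
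 \risk\ge c\,\Big\{(1\wedge\tau)+\frac{(1\wedge s_M)(1\wedge s_N)}{\sqrt K}\Big\}-2M\delta .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}, with a uniform target. The idea behind Theorem~\ref{thm:lower} is as follows. On a suitable family of instances, $q^\star$ is an affine function of $\ps wa$, where $w$ collects the ideal weights and $a$ describes the score distributions. Along every transcript, the information about $a$ is bounded by a matrix of small trace. A protocol can therefore measure $a$ precisely in only a few directions, and $w$ has to be close to their span. A volume argument shows that the protocol does not know $w$ well enough to achieve this. Since the bounds hold transcript by transcript, interaction is of no help.

\section{Private Calibration with Debiased Weights}\label{sec:algo}

\paragraph{Randomized response.}
Let $\kappa=\tanh(\eps/2)\ge\eps/3$. For $z\in[-1,1]$, let $\RR(z)$ take the values $\pm1/\kappa$ with probabilities $(1\pm\kappa z)/2$. It has mean $z$, and it is $\eps$-private because $(1+\kappa)/(1-\kappa)=\rme^\eps$. Applying $\RR$ independently to the coordinates of a one-hot vector is also $\eps$-private. Indeed, changing the input turns one $0$ into a $1$ and one $1$ into a $0$, which multiplies the likelihood by at most $(1+\kappa)\cdot(1-\kappa)^{-1}$.

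\paragraph{Debiased weights.}
The reciprocal of a noisy count is biased, and this bias does not average out over the labels. We instead estimate a polynomial approximation of the reciprocal without bias, in the manner of \citet{lepski}. Each of $m$ agents sends $Z_{i,y}=K\RR(\one_{Y_i=y})$ for $y\in[K]$. For a degree $L\le m$, the server sets
\begin{equation}\label{eq:weights}
 \hat w_y=Kp^\star_yU_y,\qquad
 U_y=\frac1B\sum_{j=0}^L\binom mj^{-1}S_j\Big(1-\frac{Z_{1,y}}B,\dots,1-\frac{Z_{m,y}}B\Big).
\end{equation}
These weights may be negative. We write $W=1\vee\max_y|\hat w_y|$.

\paragraph{Federated quantile computation.}
We run private stochastic gradient descent on the pinball loss, as in \citet{plassier23} and \citet{liu}. The gradient is centered by a guess $g_y$ of $F_y(q^\star)$, which is the doubly robust correction of \citet{robins}.

\begin{algo}\label{alg:q}
\textbf{Input:} weights $\hat w$, a vector $g\in[0,1]^K$, and $n$ calibration agents, indexed by $t\in[n]$. Set $q_1=0$. For $t=1,\dots,n$:
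\begin{enumerate}
\item Agent $t$ sends $G_t=\RR\big(\hat w_{Y_t}(\one_{V(X_t,Y_t)\le q_t}-g_{Y_t})/W\big)$.
\item The server forms $D_t=WG_t+\sum_yp^\star_yg_y-(1-\alpha)$ and lets $q_{t+1}$ be the projection of $q_t-2BD_t/(t+1)$ on $[0,1]$.
\end{enumerate}
\textbf{Output:} $q_{n+1}$.
\end{algo}

Following \citet{newey}, we compute $\hat w$ and $g$ from separate samples, so that the products of their errors average out.

\begin{algo}\label{alg:main}
\textbf{Input:} a degree $L$. Form five disjoint groups: three of $n=\lfloor N/5\rfloor$ calibration agents, and two of $m=\lfloor M/5\rfloor$ agents of either kind.
\begin{enumerate}
\item The last two groups produce independent weights $\hat w^{(1)}$ and $\hat w^{(2)}$ by \eqref{eq:weights}.
\item The first group runs Algorithm~\ref{alg:q} with $\hat w^{(1)}$ and $g=0$, which gives a pilot threshold $\tilde q$.
\item Each agent of the second group randomizes the one-hot encoding of $(Y,\one_{V(X,Y)\le\tilde q})$. Let $A_{y,0}$ and $A_{y,1}$ be $K$ times the averages of the coordinates $(y,0)$ and $(y,1)$. Let $g_y$ be the projection on $[0,1]$ of $A_{y,1}/\max\{A_{y,0}+A_{y,1},B^{-1}\}$.
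\item The third group runs Algorithm~\ref{alg:q} with $\hat w^{(2)}$ and $g$, which gives $\hat q$.
\end{enumerate}
\textbf{Output:} $\CC_{\hat q}$. If $N<5$, output any threshold.
\end{algo}

Each agent speaks at most once, so H\ref{h:priv} holds with $\delta=0$.

\section{Theoretical Guarantees}\label{sec:theory}

\paragraph{Optimal rate.}
The following result is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Assume H\ref{h:inst}. There are $c_0,c_1>0$, depending only on $B$, such that if $s_M^2\log K\le c_0$, then Algorithm~\ref{alg:main} with $L=\lfloor c_1/s_M^2\rfloor$ satisfies
\[
 \E\big|F^\star(\hat q)-(1-\alpha)\big|\le C\Big\{\tau+\frac{s_M(1\wedge s_N)}{\sqrt K}\Big\}.
\]
\end{theorem}

Since $1\wedge\tau\ge M^{-1/2}$, the term $2M\delta$ in Theorem~\ref{thm:lower} is negligible when $\delta\le cM^{-3/2}$. The two theorems then match.

\begin{corollary}\label{cor:rate}
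If $\eps^2N\ge1$, $\eps^2M\ge c_0^{-1}K^2\log K$ and $\delta\le cM^{-3/2}$, then
\[
 \risk\asymp\frac{1}{\eps\sqrt N}+\min\Big\{\frac{K^{3/2}}{\eps^2\sqrt{MN}},\ \frac{\sqrt K}{\eps\sqrt M}\Big\}.
\]
\end{corollary}

With the ideal weights, Algorithm~\ref{alg:q} has error $O(\tau)$ for every $K$; see Lemma~\ref{lem:sgd}. In the range of Corollary~\ref{cor:rate}, private weights achieve this order if and only if
\[
 M\gtrsim\min\{K^3/\eps^2,\ KN\}.
\]
In contrast, Theorem~\ref{thm:two} shows that the two-stage design needs $M\gtrsim KN$ however large $N$ is.

\paragraph{Many labels.}
The condition $s_M^2\log K\le c_0$ cannot be relaxed by much. The next result is proved in Appendix~\ref{app:many} by the classical method of moment matching \citep{lepski,wuyang}.

\begin{theorem}\label{thm:many}
Let $N=M$ and $s_M^2\log K>c_0$, and put $\Lambda=\log K/\log(1+s_M^2\log K)$. Then
\[
 c\,\rme^{-C\Lambda}-2M\delta\le\risk\le C\rme^{-c\Lambda}.
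\]
The lower bound also holds if each record consists of a label $Y_i$ and any fixed number of independent draws from $P_{X\mid Y=Y_i}$.
\end{theorem}

Hence, for $M=N$, $\eps^2N\to\infty$ and $\delta=o(1/N)$, consistent calibration is possible if and only if $K\le(\eps^2N)^{1/2+o(1)}$. Table~\ref{tab} summarizes the results. The breakdown is abrupt: the optimal exponent drops from $1/4$ to $0$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $0\le\gamma\le1/3$ & $1/3\le\gamma<1/2$ & $\gamma>1/2$\\
\midrule
Guarantees based on $\mathrm R$ (at best) & $1/2-\gamma$ & $1/2-\gamma$ & $0$\\
Two-stage design (at best) & $(1-\gamma)/2$ & $(1-\gamma)/2$ & --\\
Optimal protocol & $1/2$ & $1-3\gamma/2$ & $0$\\
Known weights & $1/2$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{Exponent $r$ of the error $(\eps^2N)^{-r}$ when $M=N$, $\delta=0$ and $K\asymp(\eps^2N)^\gamma$.}
\label{tab}
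\end{table}

\section{Conclusion}

We determined the optimal error of locally private calibration under label shift, up to a constant, whenever $\eps^2M\gtrsim K^2\log K$. The two-stage design can be improved by a factor of up to $\sqrt K$, and a second-order term limits any further gain.

Three questions remain open. The constants in the exponent of Theorem~\ref{thm:many} do not match. The sharp rate is proved for one record per agent, and record-level privacy with large local samples may behave differently. Finally, our lower bounds concern privacy against the server. They do not apply if a trusted party aggregates the messages.

\appendix

\section{Likelihood of a Private Transcript}\label{app:prelim}

\subsection{Reduction to bounded likelihood factors}

Call a protocol \emph{regular} if, for all records $z_1,\dots,z_M$, its transcript has density $\prod_i\ell_i(t,z_i)$ with respect to a fixed probability measure $\mu$, where $\rme^{-\eps}\le\ell_i\le\rme^\eps$. Reductions from approximate to pure local privacy are known when each agent speaks once \citep{bun,cheu}. The following version allows repeated interaction.

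\begin{lemma}\label{lem:regular}
Let a protocol satisfy H\ref{h:priv}, and let $\delta'>\delta$. There is a regular protocol whose transcript is, for every dataset, within total variation $2M\delta'$ of the original one.
\end{lemma}

\begin{proof}
Mix every message distribution with a small multiple of the dominating measure. Since the number of rounds is bounded, this changes the law of the transcript, and hence $\delta$, by an arbitrarily small amount. It thus suffices to prove the bound $2M\delta$ when all message densities are positive.

Fix reference records $z_i^\circ$, and let $\mu$ be the law of the transcript under them. Consider agent $i$ with record $z_i$. Let $Q_r$ be the likelihood ratio of $z_i$ against $z_i^\circ$ for the messages that it has sent up to round $r$. Expectations below are taken when agent $i$ holds $z_i^\circ$ and the others hold arbitrary fixed records. Then $(Q_r)$ is a martingale with $Q_0=1$. Let $\Pi$ be the projection on $I=[\rme^{-\eps},\rme^\eps]$ and let $D$ be the distance to $I$:
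\[
 \Pi(x)=x-(x-\rme^\eps)_++(\rme^{-\eps}-x)_+,\qquad D(x)=(x-\rme^\eps)_++(\rme^{-\eps}-x)_+ .
\]
By H\ref{h:priv}, the terminal value $Q$ satisfies $\E D(Q)\le2\delta$.

We build a martingale $(\tilde Q_r)$ with values in $I$ and $\tilde Q_0=1$, which moves only when agent $i$ speaks. At such a round, let $\bar\Pi=\E[\Pi(Q_r)\mid\text{past}]$. Put $b=\rme^\eps$ if $\tilde Q_{r-1}\ge\bar\Pi$, and $b=\rme^{-\eps}$ otherwise. Set $\tilde Q_r=(1-\lambda)\Pi(Q_r)+\lambda b$, where $\lambda\in[0,1]$ is chosen so that the conditional mean is $\tilde Q_{r-1}$. The sign of $\tilde Q_r-\Pi(Q_r)$ is determined by the past, so
\[
 \E\big[|\tilde Q_r-\Pi(Q_r)|\,\big|\,\text{past}\big]=|\tilde Q_{r-1}-\bar\Pi|
 \le|\tilde Q_{r-1}-\Pi(Q_{r-1})|+\E[D(Q_r)\mid\text{past}]-D(Q_{r-1}).
\]
For the inequality, note that $\bar\Pi-\Pi(Q_{r-1})$ is the difference of the Jensen gaps of the two convex terms of $D$. Both gaps are nonnegative. Summing over rounds gives $\E|\tilde Q-\Pi(Q)|\le\E D(Q)$, and so $\E|\tilde Q-Q|\le4\delta$. Both variables have mean one, hence $\E(Q-\tilde Q)_+\le2\delta$.

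In the new protocol, agent $i$ uses its reference message density multiplied by $\tilde Q_r/\tilde Q_{r-1}$. This depends only on $z_i$ and the past. The new protocol is regular, with $\ell_i=\tilde Q^{(i)}$. Its total variation distance to the original is
\[
 \int\Big(\prod_iQ^{(i)}-\prod_i\tilde Q^{(i)}\Big)_+\rmd\mu
 \le\sum_i\int\big(Q^{(i)}-\tilde Q^{(i)}\big)_+\prod_{j\ne i}Q^{(j)}\,\rmd\mu\le2M\delta .\qedhere
\]
\end{proof}

All our losses lie in $[0,1]$. It therefore suffices to prove the lower bounds for regular protocols, without the term $2M\delta$. For a law $P$ on records, write $\ell_i(t,P)=\int\ell_i(t,z)\,\rmd P(z)\ge1/\rme$. Since $\rme^\eps-\rme^{-\eps}\le3\eps$,
\begin{equation}\label{eq:osc}
 |\ell_i(t,P)-\ell_i(t,P')|\le3\eps\,\tv(P,P').
\end{equation}

\subsection{A second moment bound}

\begin{lemma}\label{lem:moment}
Consider a regular protocol and laws $P_i^0,P_i^1$ with $\tv(P_i^0,P_i^1)\le\gamma$, which differ for at most $n$ agents. Let $\xi_i=\ell_i(T,P_i^1)/\ell_i(T,P_i^0)-1$, and let $\E_0$ refer to independent records with laws $P_i^0$. For every $z\in\mathbb C$,
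\[
 \E_0\Big|\prod_i(1+z\xi_i)\Big|^2\le\exp(81n\eps^2\gamma^2|z|^2).
\]
Consequently, $\E_0S_k(\xi)^2\le r^{-2k}\exp(81n\eps^2\gamma^2r^2)$ for all $r>0$ and $k\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:osc}, $|\xi_i|\le9\eps\gamma$. For every set $J$ of agents, $\prod_{i\in J}(1+\xi_i)$ is the likelihood ratio obtained by switching the agents of $J$ to $P_i^1$. It therefore has mean one. By inclusion--exclusion, $\E_0\prod_{i\in J}\xi_i=0$ for nonempty $J$. Now multiply the inequalities
\[
 |1+z\xi_i|^2\le1+81\eps^2\gamma^2|z|^2+2\operatorname{Re}(z)\,\xi_i
\]
over the agents whose two laws differ, expand, and take expectations. This gives the first claim. The second follows from Parseval's identity on the circle $|z|=r$.
\end{proof}

\section{Lower Bounds: proofs of Theorems \ref{thm:two} and \ref{thm:lower}}\label{app:lower}

\subsection{A family of instances}\label{app:family}

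Take $\mathcal X=[0,1]$, $V(x,y)=x$ and $p^\star_y=1/K$. Let $h=\min\{\alpha,1-\alpha\}/2$, $\varphi(x)=\min\{x,1-x,h\}$ and $d=\lfloor K/2\rfloor\ge K/3$. For $\theta\in[-\frac12,\frac12]^d$ and $b\in[-\frac12,\frac12]^K$, define
\[
 p_j=\frac{1+\theta_j}K,\quad p_{d+j}=\frac{1-\theta_j}K\quad(j\in[d]),\qquad F_y(x)=x+b_y\varphi(x),
\]
with $p_K=1/K$ if $K$ is odd. These instances satisfy H\ref{h:inst}.

We have $\varphi=h$ on $[h,1-h]$ and $1-\alpha\in[2h,1-2h]$. Hence, for any probability vector $\nu$,
\begin{equation}\label{eq:quantile}
 \text{the $(1-\alpha)$-quantile of }\sum_y\nu_yF_y\text{ is }1-\alpha-h\sum_y\nu_yb_y .
\end{equation}
In particular, $q^\star=1-\alpha-h\psi$ with $\psi=K^{-1}\sum_yb_y$.

Given $\widehat\CC$, let $I_y=\{x\colon y\in\widehat\CC(x)\}$ and define $\hat\psi$ by $K^{-1}\sum_y\operatorname{Leb}(I_y)=1-\alpha-h\hat\psi$. Since $f_y\ge1/2$,
\begin{equation}\label{eq:reduction}
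 \err(\widehat\CC)\ge\frac1{2K}\sum_y\operatorname{Leb}\big(I_y\triangle[0,q^\star]\big)\ge\frac h2|\hat\psi-\psi| .
\end{equation}
It remains to bound from below the error of an arbitrary estimator of $\psi$.

\subsection{The first-order term}

Take $\theta=0$, and compare $b\equiv0$ with $b\equiv(1\wedge\tau)/4$. Only the $N$ calibration records change law, each by at most $h(1\wedge\tau)/4\le\tau/16$ in total variation. By Lemma~\ref{lem:moment} with $z=1$, the $\chi^2$ divergence between the two laws of the transcript is at most $\rme^{81/256}-1<1$. Their total variation distance is thus at most $1/2$. Le Cam's two-point argument gives $\E|\hat\psi-\psi|\ge(1\wedge\tau)/16$ for one of the two instances.

\subsection{The second-order term}

Put $\rho=(1\wedge s_M)/4$ and $\rho'=(1\wedge s_N)/4$. For $\theta\in[-2\rho,2\rho]^d$ and $a\in[-1,1]^d$, set $b_j=\rho'a_j/(1+\theta_j)$ for $j\le d$, and $b_y=0$ for $y>d$. Then $|b_y|\le1/2$ and
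\begin{equation}\label{eq:bilinear}
 \psi=\frac{\rho'}K\ps{w(\theta)}a,\qquad w_j(\theta)=\frac1{1+\theta_j}.
\end{equation}
Under the prior, $\theta$ is uniform on the smaller cube $[-\rho,\rho]^d$, and $a$ is independent of $\theta$ with density $\prod_j\cos^2(\pi a_j/2)$.

The density of $(X,Y)$ at $(x,j)$ is $(1+\theta_j+\rho'a_j\varphi'(x))/K$, and at $(x,d+j)$ it is $(1-\theta_j)/K$. The law of a record is therefore affine in $(\theta,a)$, and the transcript has $\mu$-density
\[
 \lik_t(\theta,a)=\prod_{i=1}^M\big(\beta_i(t)+\ps{u_i(t)}\theta+\ps{u'_i(t)}a\big).
\]
Every factor is at least $1/\rme$. By \eqref{eq:osc}, $\|u_i\|_\infty\le3\eps/K$ and $\|u_i'\|_\infty\le3\eps h\rho'/K\le\eps\rho'/K$. Moreover, $u_i'=0$ for $i>N$. Define
\[
 \Gamma_t=\rme^2\sum_iu_iu_i^\top,\qquad \Gamma'_t=\rme^2\sum_iu_i'u_i'^\top .
\]
These matrices depend only on $t$. For every $t$, and throughout the parameter set,
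\begin{align}
 -\nabla_\theta^2\log\lik_t&\preceq\Gamma_t,&\operatorname{tr}\Gamma_t&\le9\rme^2d/s_M^2\le5d/\rho^2,\label{eq:hess1}\\
 -\nabla_a^2\log\lik_t&\preceq\Gamma'_t,&\operatorname{tr}\Gamma'_t&\le\rme^2d\rho'^2/s_N^2\le d.\label{eq:hess2}
\end{align}

We first show that the transcript cannot confine $\theta$ to a set of small volume.

\begin{lemma}\label{lem:volume}
Let $(A_t)$ be a measurable family of subsets of $\R^d$, each of volume at most $\mathsf v$. For every $a$, we have $\prob(\theta\in A_T\mid a)\le(\rme/\rho)^d\,\mathsf v$.
\end{lemma}

\begin{proof}
Fix $\theta\in[-\rho,\rho]^d$ and let $\zeta$ be uniform on the same cube. Since $\zeta$ is centered, Taylor's formula and \eqref{eq:hess1} give
\[
 \E\log\lik_t(\theta+\zeta,a)\ge\log\lik_t(\theta,a)-\rho^2\operatorname{tr}\Gamma_t/6\ge\log\lik_t(\theta,a)-d .
\]
By Jensen's inequality,
\[
 \lik_t(\theta,a)\le\rme^d(2\rho)^{-d}\int_{[-2\rho,2\rho]^d}\lik_t(\theta',a)\,\rmd\theta' .
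\]
Integrate over $\theta\in A_t$ against the prior, whose density is at most $(2\rho)^{-d}$, and then over $t$. As $\int\lik_t(\theta',a)\,\rmd\mu(t)=1$, the result is at most $\mathsf v\,\rme^d(2\rho)^{-2d}(4\rho)^d=(\rme/\rho)^d\mathsf v$.
\end{proof}

The next norm measures how much $\ps wa$ can change under a shift of $a$ that the transcript does not detect:
\[
 \|w\|_{(t)}=\max\big\{\ps wv\colon\|v\|_\infty\le d^{-1/2},\ v^\top(\mathrm I+\Gamma_t')v\le1\big\}.
\]

\begin{lemma}\label{lem:direction}
We have $\prob\big(\|w(\theta)\|_{(T)}\le\rho\sqrt d/2100\big)\le1/4$.
\end{lemma}

\begin{proof}
Let $\mathbb B_1,\mathbb B_2$ be the unit $\ell_1$ and $\ell_2$ balls, and let $\mathbb O_t=(\mathrm I+\Gamma'_t)^{1/2}\mathbb B_2\supset\mathbb B_2$. The unit ball of $\|\cdot\|_{(t)}$ is the polar of the intersection of a cube and an ellipsoid. It is therefore the convex hull of $\sqrt d\,\mathbb B_1\cup\mathbb O_t$, which is contained in $\sqrt d\,\mathbb B_1+\mathbb O_t$.

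Take a point of $\sqrt d\,\mathbb B_1$ and round each coordinate toward zero to a multiple of $d^{-1/2}$. The point moves by at most $1$ in $\ell_2$, and it lands on some $z/\sqrt d$ with $z\in\mathbb Z^d$ and $\|z\|_1\le d$. There are at most $2^d\binom{2d}d\le8^d$ such $z$. So the unit ball is covered by $8^d$ translates of $2\mathbb O_t$.

By \eqref{eq:hess2} and the AM--GM inequality, $\det(\mathrm I+\Gamma_t')\le2^d$. Also, $\operatorname{vol}(\mathbb B_2)\le(2\pi\rme/d)^{d/2}$. Hence $\operatorname{vol}(\mathbb O_t)\le(6/\sqrt d)^d$, and the unit ball has volume at most $(96/\sqrt d)^d$.

On $[-\rho,\rho]^d$, the inverse of $\theta\mapsto w(\theta)$ has absolute Jacobian $\prod_j(1+\theta_j)^2\le2^d$. Thus $\{\theta\in[-\rho,\rho]^d\colon\|w(\theta)\|_{(t)}\le r\}$ has volume at most $(192r/\sqrt d)^d$. For $r=\rho\sqrt d/2100$, Lemma~\ref{lem:volume} bounds the probability by $(192\rme/2100)^d\le1/4$.
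\end{proof}

The last step is a small-ball form of the van Trees inequality \citep{gill}, applied in a direction that depends on the transcript. Trace bounds on Fisher information were combined with that inequality for private parameter estimation by \citet{barnes}.

\begin{lemma}\label{lem:smallball}
For any function $\hat z$ of $T$ and any $r>0$,
\[
 \prob\big(|\ps{w(\theta)}a-\hat z|\le r\|w(\theta)\|_{(T)}\big)\le4r .
\]
\end{lemma}

\begin{proof}
Condition on $T=t$ and on $\theta$. Let $v$ attain the maximum that defines $\|w\|_{(t)}$ for $w=w(\theta)$. The conditional density $g$ of $a$ is proportional to $\lik_t(\theta,a)\prod_j\cos^2(\pi a_j/2)$ on $[-1,1]^d$, and vanishes elsewhere. It is compactly supported and has a Lipschitz gradient on $\R^d$, so $\int\partial_v^2g=0$. By \eqref{eq:hess2} and the constraints on $v$,
\[
 \int\frac{(\partial_vg)^2}g=-\int g\,\partial_v^2\log g
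 \le1+\frac1d\sum_j\E\Big[\frac{\pi^2}{2\cos^2(\pi a_j/2)}\,\Big|\,t,\theta\Big]=:J(t,\theta).
\]
Under the prior, $\E J(T,\theta)=1+\pi^2$.

On each line $\lambda\mapsto a+\lambda v$, the function $g$ is bounded by $\frac12\int|\partial_vg(a+\lambda v)|\,\rmd\lambda$. Because $\ps wv=\|w\|_{(t)}$, the event in the statement meets this line in a $\lambda$-interval of length $2r$. By Fubini's theorem and the Cauchy--Schwarz inequality, its conditional probability is at most $r\int|\partial_vg|\le r\sqrt{J(t,\theta)}$. Taking expectations gives the bound $r\sqrt{1+\pi^2}\le4r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:smallball} with $\hat z=K\hat\psi/\rho'$ and $r=1/16$. Together with Lemma~\ref{lem:direction} and \eqref{eq:bilinear}, it shows that, with probability at least $1/2$,
\[
 |\hat\psi-\psi|\ge\frac{\rho'}K\cdot\frac{\rho\sqrt d}{16\cdot2100}\ge c\,\frac{(1\wedge s_M)(1\wedge s_N)}{\sqrt K}.
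\]
Combining this with the first-order term and \eqref{eq:reduction} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}

Apply Lemma~\ref{lem:regular} with the labels as records, so that the law of $T$ depends only on $\theta$. Let $\theta$ be uniform on $[-\rho,\rho]^d$, and define $\hat\theta_j=(\hat w_{d+j}-\hat w_j)/(\hat w_{d+j}+\hat w_j)$, with $0/0=0$. An $\ell_1$ ball of radius $r$ has volume at most $(2\rme r/d)^d$. Lemma~\ref{lem:volume} with $a=0$ then gives $\|\hat\theta-\theta\|_1\ge\rho d/(4\rme^2)$ with probability at least $1/2$.

The definition of $\hat p$ yields $|\hat p_j-\hat p_{d+j}|\ge\frac12(\hat p_j+\hat p_{d+j})|\hat\theta_j-\theta_j|$. We deduce that
\[
 \Big|\hat p_j-\frac1K\Big|+\Big|\hat p_{d+j}-\frac1K\Big|\ge\frac{|\hat\theta_j-\theta_j|}{2K}.
\]
This is immediate if $\hat p_j+\hat p_{d+j}\ge1/K$. Otherwise the left side exceeds $1/K$, while $|\hat\theta_j-\theta_j|\le2$. Summing over $j$ proves $\E[\mathrm R]\ge c\rho$.

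Now let the $b_y$ be independent and uniform on $\{\pm1/2\}$. They are independent of $(\theta,T)$. By \eqref{eq:quantile}, and since $F^\star$ has slope one on $[h,1-h]$,
\[
 \err(\CC_{q(\hat w)})=h\Big|\sum_y(\hat p_y-1/K)\,b_y\Big| .
\]
By Khintchine's inequality, its mean over $b$ is at least $c\|\hat p-p^\star\|_2\ge c\,\mathrm R/\sqrt K$. \qed

\section{Upper Bound: proof of Theorem \ref{thm:upper}}\label{app:upper}

If $N<5$, then $\tau\ge1/2$ and there is nothing to prove. We assume $N\ge5$, so that $n\ge N/10$ and $m\ge M/10$. Write $s=s_M$, $x_y=Kp_y$ and $\Delta_y=\hat w_yp_y-p^\star_y$.

\subsection{Error of the weights}

\begin{lemma}\label{lem:weights}
Assume H\ref{h:inst} and $L\le m$. Let $v_L=\sum_{k=1}^L(100B^2ks^2)^k$ and $\omega^2=v_L/K+\rme^{-2(L+1)/B^2}$. The weights \eqref{eq:weights} satisfy:
\begin{enumerate}
\item[(i)] $\E(\sum_y\Delta_yu_y)^2\lesssim\omega^2\|u\|^2$ for every fixed $u\in\R^K$;
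\item[(ii)] $\E W^2\lesssim1+Kv_L$;
\item[(iii)] if $80Ls^2\le\eta^2$ with $\eta=(2\rme^2B)^{-1}$, then $\prob(W>2B^2)\le2K\rme^{-c/s^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_{i,y}=Z_{i,y}-x_y$ and $r_y=1-x_y/B\in[0,1-B^{-2}]$. Expand \eqref{eq:weights} using $\binom{m-k}{j-k}/\binom mj=\binom jk/\binom mk$:
\begin{equation}\label{eq:hoeffding}
 U_y=\sum_{k=0}^L\lambda_{k,y}\binom mk^{-1}S_k(\xi_{\cdot,y}),\qquad
 \lambda_{k,y}=\frac{(-1)^k}{B^{k+1}}\sum_{j=k}^L\binom jkr_y^{j-k}.
\end{equation}
Extending the last sum to infinity gives $|\lambda_{k,y}|\le x_y^{-k-1}\le B^{k+1}$. Moreover, $x_y\E U_y=1-r_y^{L+1}$. Since $\Delta_y=p_y^\star(x_yU_y-1)$, we get
\[
 \Big|\E\sum_y\Delta_yu_y\Big|\le B\rme^{-(L+1)/B^2}\|u\| .
\]

Let $\Sigma$ be the covariance matrix of $(Z_{1,y})_y$. Then $\Sigma_{yy}\le9K^2/\eps^2$, and $\Sigma_{yy'}=-x_yx_{y'}$ for $y\ne y'$. Its absolute row sums are at most $10K^2/\eps^2\le100ms^2$. The agents are independent, so
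\[
 \operatorname{Cov}(U_y,U_{y'})=\sum_{k=1}^L\lambda_{k,y}\lambda_{k,y'}\binom mk^{-1}(\Sigma_{yy'})^k .
\]
As $\binom mk\ge(m/k)^k$, the absolute row sums of this matrix, and hence its operator norm, are at most $B^2v_L$. Since $p^\star_yx_y\le B^2/K$, the variance of $\sum_y\Delta_yu_y$ is at most $B^6v_L\|u\|^2/K$. This proves (i). Claim (ii) follows from $|\hat w_y|\le B|U_y|$ and $\max_y|U_y|\le B+\|U-\E U\|_2$.

For (iii), fix $y$ and let $\bar\xi$ be the average of the $\xi_{i,y}$. We have $|\xi_{i,y}|\le4K/\eps$, so $\sum_i\xi_{i,y}^2\le160m^2s^2$. For complex $z$, it follows that
\[
 \Big|\prod_i(1+z\xi_{i,y})\Big|\le\exp\big(m|z||\bar\xi|+80m^2s^2|z|^2\big).
\]
Suppose $|\bar\xi|\le\eta$. For $1\le k\le L$, Cauchy's estimate on the circle $|z|=k/(m\eta)$ gives $\binom mk^{-1}|S_k(\xi_{\cdot,y})|\le(\rme^2\eta)^k=(2B)^{-k}$. Then $|U_y|\le2B$ by \eqref{eq:hoeffding}. By Hoeffding's inequality, $\prob(|\bar\xi|>\eta)\le2\rme^{-c/s^2}$. A union bound over $y$ concludes the proof.
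\end{proof}

\subsection{Error of the quantile}

\begin{lemma}\label{lem:sgd}
Assume H\ref{h:inst}, and fix $\hat w$ and $g$. Put
\[
 E_0=\sum_y\Delta_y\big(F_y(q^\star)-g_y\big),\qquad E_1^2=\int_0^1\Big(\sum_y\Delta_yf_y(x)\Big)^2\rmd x .
\]
Then Algorithm~\ref{alg:q} satisfies $\E|q_{n+1}-q^\star|\lesssim\tau W+|E_0|+E_1^2$.
\end{lemma}

\begin{proof}
We have $|D_t|\le6W/\eps$. Given the past, $D_t$ has mean $H(q_t)$, where
\[
 H(q)=F^\star(q)-(1-\alpha)+\sum_y\Delta_y\big(F_y(q)-g_y\big).
\]
Let $r=|q-q^\star|$. By H\ref{h:inst} and the Cauchy--Schwarz inequality,
\[
 (q-q^\star)H(q)\ge\frac{r^2}B-r|E_0|-r^{3/2}E_1\ge\frac{r^2}{2B}-J,\qquad J=BE_0^2+(4B)^3E_1^4 .
\]
Here we used $r|E_0|\le r^2/(4B)+BE_0^2$, and we bounded $r^{3/2}E_1$ by distinguishing whether $\sqrt r\ge4BE_1$. Therefore $m_t=\E(q_t-q^\star)^2$ satisfies
\[
 m_{t+1}\le\frac{t-1}{t+1}\,m_t+\frac{4BJ}{t+1}+\frac{144B^2W^2}{\eps^2(t+1)^2}.
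\]
Multiplying by $t(t+1)$ and summing gives $m_{n+1}\le2BJ+144B^2W^2/(\eps^2n)$. Taking square roots proves the claim.
\end{proof}

Let $F(q)=(F_y(q))_y$. If $\hat w$ is given by \eqref{eq:weights} and is independent of $g$, then Lemmas~\ref{lem:weights}(i) and \ref{lem:sgd} yield
\begin{equation}\label{eq:master}
 \E|q_{n+1}-q^\star|\lesssim\tau\,\E W+\omega\,\E\|g-F(q^\star)\|+\omega^2 .
\end{equation}

\subsection{Conclusion of the proof}

Take $c_1=\eta^2/80$ and $L=\lfloor c_1/s^2\rfloor$. Then $L\le c_1M\le m$ and $100B^2Ls^2\le1/2$. It follows that
\[
 v_L\le\sum_{k\ge1}100B^2ks^2\,2^{1-k}\lesssim s^2 .
\]
If $s^2\log K\le c_0$ with $c_0\le c_1/B^2$, then $\rme^{-2c_1/(B^2s^2)}\lesssim s^2/K$. Hence $\omega\lesssim s/\sqrt K$. After decreasing $c_0$ if needed, parts (ii) and (iii) of Lemma~\ref{lem:weights} and the Cauchy--Schwarz inequality give $\E W\lesssim1+K\rme^{-c/(2s^2)}\lesssim1$.

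For the pilot, \eqref{eq:master} with $g=0$ gives $\E|\tilde q-q^\star|\lesssim\tau+\omega\lesssim s_N$. Given $\tilde q$, the variables $A_{y,1}$ and $A_y=A_{y,0}+A_{y,1}$ have means $x_yF_y(\tilde q)$ and $x_y$, and their variances are $O(s_N^2)$. Since $x_y\ge1/B$,
\[
 |g_y-F_y(\tilde q)|\le B|A_{y,1}-x_yF_y(\tilde q)|+B|A_y-x_y| .
\]
Each $F_y$ is $B$-Lipschitz, and $g_y$ and $F_y$ take values in $[0,1]$. So $\E\|g-F(q^\star)\|\lesssim1\wedge s_N$.

We now apply \eqref{eq:master} to $\hat w^{(2)}$ and $g$. As $\omega\lesssim s\lesssim1\wedge s_N$,
\[
 \E|F^\star(\hat q)-(1-\alpha)|\le B\,\E|\hat q-q^\star|\lesssim\tau+\frac{s\,(1\wedge s_N)}{\sqrt K}.
\]
This proves Theorem~\ref{thm:upper}. \qed

\section{Many Labels: proof of Theorem \ref{thm:many}}\label{app:many}

Write $s=s_M=s_N$ and $u=s^2\log K>c_0$, so that $(1+u)^\Lambda=K$.

\subsection{Upper bound}

We output the pilot $\tilde q$ with $L=\lfloor c_2\Lambda\rfloor$, where $c_2\le1/5$ is a small constant. If $L=0$, then $\Lambda<1/c_2$ and the bound is trivial.

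Otherwise $1+u\le K^{c_2}$, and so $s^2\le2K^{c_2}$. Also $\log(1+u)\ge u/(1+u)\ge u/K$, which gives $\Lambda\le K/s^2\le M/2$. Thus $M\ge10$ and $L\le M/10\le m$. Since $\Lambda\le\log K/\log(1+c_0)$, a small enough $c_2$ ensures $100B^2Ls^2\le u/2$. Hence $v_L\le(1+u)^L\le K^{c_2}$. By \eqref{eq:master}, Lemma~\ref{lem:weights}(ii) and $\tau=s/K$,
\[
 \E\,\err(\CC_{\tilde q})\lesssim K^{c_2-1/2}+\rme^{-c_2\Lambda/B^2}\lesssim\rme^{-c\Lambda}.
\]
The last step uses $\Lambda\le\log K/\log(1+c_0)$ again.

\subsection{Lower bound}

We use the family of Appendix~\ref{app:family}, with $b_j=\sigma_j/2$ and $\sigma_j\in\{\pm1\}$ for $j\le d$, and $b_y=0$ for $y>d$. Write $x_j=1+\theta_j$ and fix an integer $L\ge1$. Under the prior indexed by $\iota\in\{\pm1\}$, the pairs $(x_j,\sigma_j)$ are independent copies of $(x,\sigma)$, where
\[
 x=1+\frac{\cos\vartheta}2,\qquad\vartheta\sim\operatorname{Unif}[0,\pi],\qquad
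 \prob(\sigma\mid\vartheta)=\frac12\Big(1+\iota\sigma\,\frac{\cos L\vartheta}{2x}\Big).
\]
The standard integral $\pi^{-1}\int_0^\pi\frac{\cos L\vartheta}{2+\cos\vartheta}\,\rmd\vartheta=(\sqrt3-2)^L/\sqrt3$ gives
\begin{equation}\label{eq:gap}
 |\E_+\psi-\E_-\psi|=\frac dK\cdot\frac{(2-\sqrt3)^L}{\sqrt3}\ge\frac{4^{-L}}6 .
\end{equation}

To compare the two laws of the transcript, we switch the prior of one pair at a time. Fix all pairs except the $j$-th. Let $P^0$ be the law of a record when $x_j=0$, so that label $j$ is absent and label $d+j$ has mass $2/K$. Let $P^\sigma$ be its law when $(x_j,\sigma_j)=(1,\sigma)$. Then $\tv(P^0,P^\sigma)=1/K$, and the law for a general $(x,\sigma)$ is $P^0+x(P^\sigma-P^0)$. Both facts hold whatever the number of covariates in a record.

Let $\xi^\sigma$ be the vector of Lemma~\ref{lem:moment} for $(P^0,P^\sigma)$. Relative to its law under $P^0$, the transcript has density $\prod_i(1+x\xi_i^\sigma)=\sum_kS_k(\xi^\sigma)x^k$. The two mixtures of this density differ by
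\[
 \frac12\sum_{k\ge1}\big(S_k(\xi^+)-S_k(\xi^-)\big)\,\E\big[x^{k-1}\cos L\vartheta\big].
\]
The terms with $k\le L$ vanish by orthogonality of the cosines. Let $r=s\sqrt L/9$ and suppose that $r\ge3$. Lemma~\ref{lem:moment} gives $\E_0|S_k(\xi^\sigma)|\le\rme^{L/2}r^{-k}$, so the difference has $L^1$ norm at most
\[
 \rme^{L/2}\sum_{k>L}\Big(\frac3{2r}\Big)^k\le\Big(\frac{27}{s\sqrt L}\Big)^L .
\]

Take $L=\lceil A\Lambda\rceil$ with $A=(27\cdot48)^2$. Since $\log(1+u)\le u/\sqrt{1+u}$, we have $s^2L\ge A\sqrt{1+u}$, and in particular $r\ge3$. Summing over the $d$ pairs, the total variation distance between the two laws of the transcript is at most
\[
 K\,48^{-L}(1+u)^{-L/4}\le48^{-L}\le4^{-L}/12 .
\]

We may assume $|\hat\psi|\le1/4$, because $|\psi|\le1/4$. Then $|\E_+\hat\psi-\E_-\hat\psi|\le4^{-L}/24$. Together with \eqref{eq:gap}, this gives
\[
 \E_+|\hat\psi-\psi|+\E_-|\hat\psi-\psi|\ge4^{-L}/8\ge c\,\rme^{-C\Lambda}.
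\]
The reduction \eqref{eq:reduction} concludes the proof. \qed

\end{document}
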